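# Interleaved GPU-CPU Offloading on Chains: Reaching the Lower Bound in Steady State with Polylogarithmically Many Extra Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

When the activations of a neural network do not fit on a GPU, some can be sent to the CPU and fetched back for the backward phase. Beaumont, Eyraud-Dubois and Shilova compare offloading schedules for chains with a lower bound, the larger of the computing time and the unavoidable transfer time. For one batch, the optimum can be almost twice this bound. We ask whether the bound becomes exact when independent batches are interleaved. Call a buffer enough memory for any single operation, and for the data that the link can move during it. We prove that on every chain of $L$ layers, $O(\log^3 L)$ extra buffers and batches in progress suffice to reach the bound in steady state, using only whole, uninterrupted transfers. To come within a factor $1+\varepsilon$, $O(\log^3(1/\varepsilon))$ suffice, whatever the depth. Conversely, with a half-duplex link, some chains need $\Omega(\log L/\log\log L)$ extra buffers to reach the bound. The upper bounds follow from a geometric theorem: in any fixed dimension, $O(\log^3(1/\varepsilon))$ runners can go around a closed polygon, never stepping back, while their centroid travels at most $\varepsilon$ times its perimeter.

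## 1 Introduction

Training a deep network requires keeping each forward activation until the backward phase has used it. When GPU memory is too small, activations can be *offloaded* to the CPU and *prefetched* later. Beaumont, Eyraud-Dubois and Shilova [1] formalized this as a scheduling problem on a chain of layers. They proved it strongly NP-hard, and evaluated their heuristics against a bound $LB$, the larger of the computing time and the unavoidable transfer time.

A single batch cannot always reach $LB$. Some parts of a chain compute a lot and produce little data, while others do the opposite, so the GPU and the link wait for each other in turn. Under gradient accumulation, however, many independent batches use the same weights, and one batch can compute while another transfers. This has a price: each batch in progress occupies GPU memory, or must be evicted through additional transfers.

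In this paper, we ask whether interleaving makes $LB$ the true cost per batch, and how much extra memory this takes. We count memory in buffers, each large enough for one operation and for the data that the link can move during it. Classical scheduling techniques suggest a loss of order $1/k$ with $k$ batches in progress, and no loss with about one batch per layer. We prove that on every chain, with $O(k)$ batches in progress and $O(k)$ extra buffers, the steady-state loss is at most $\exp(-\Omega(k^{1/3}))$. It vanishes for some $k=O(\log^3L)$, where $L$ is the number of layers. We also prove that no constant number of buffers removes the loss on all chains.

Section 2 discusses earlier work. Section 3 gives the model and the negative result. Section 4 treats a continuous relaxation, in which batches become runners on a closed track. Section 5 turns runners into schedules, and Section 6 concludes.

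## 2 Related Work

### 2.1 Memory Offloading

Activation offloading was popularized by vDNN [2]. For one batch, it is shown in [1] that if activations can be split, one should offload the earliest ones, and as little as possible. We keep this choice of data. The same authors later combined offloading with recomputation [3]. Recent planners such as StayPut [4] still limit the offloaded volume to what the link can carry during the forward phase of a batch.

Overlapping different batches is an established idea in systems. Zico [5] staggers concurrent training jobs so that they share memory. PipeOffload [6] hides transfers behind other micro-batches in pipeline parallelism. It observes that identical Transformer layers can be fully offloaded when a round trip is no longer than the computation. We know of no earlier worst-case analysis of interleaving for heterogeneous chains.

### 2.2 Job Shops and Mountain Climbing

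Interleaved batches resemble identical jobs in a job shop. Vector summation methods [7] and safety stocks [8] keep the bottleneck machine busy, with a number of jobs in progress that grows with the number of operations. With only $k$ jobs, the guarantees we know lose a fraction of order $1/k$. Product-form networks with $r$ equally loaded machines have utilization $k/(k+r-1)$ [9], and the preemptive two-machine algorithm of [10] has an additive error of half a job. Corollary 1 below improves the dependence on $k$ for a stream of identical deterministic jobs.

In the mountain climbing problem [11], two climbers keep equal altitudes, but may have to backtrack. From it we borrow the idea of following a level curve, in the piecewise linear setting of [12]. We also use random delays, as in packet routing [13], and barycentric spanners [14]. Our negative example superposes many frequencies, in the spirit of the job shop lower bounds of [15].

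## 3 Model and Lower Bounds

### 3.1 Computation Model

As in [1], a batch consists of the operations $F_1,\dots,F_L,B_L,\dots,B_1$, in this order, with $L\ge2$. Their durations are $u_{F_i}$ and $u_{B_i}$, with sum $U$.

Operation $F_i$ reads $x_i$ and creates $x_{i+1}$. Operation $B_i$ reads $x_i,x_{i+1},y_{i+1}$ and creates $y_i$, after which $x_{i+1}$ and $y_{i+1}$ are deleted. The tensors $x_1$ and $y_{L+1}$ appear on the GPU when first needed, and everything is deleted after $B_1$. The size of $x_i$ is $|x_i|$. Weights are not counted.

The GPU runs one operation at a time, without preemption. It must hold the *working set* of that operation: its inputs, output and temporary data. CPU memory is unlimited. Transfers have bandwidth $\beta$ and overlap with computation. We consider the following variants.

- A schedule is *integral* if tensors are transferred whole, without interruption, and occupy GPU memory throughout the transfer. It is *fractional* if arbitrary portions can be moved and released.
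- The link is *half-duplex* if it carries one transfer at a time, as in [1]; we then set $\nu=2$. It is *full-duplex* if it carries one in each direction; we then set $\nu=1$.

The *grain* $w$ is the largest of all working set sizes and all values $\beta u_{F_i}$ and $\beta u_{B_i}$. A buffer is an amount $w$ of GPU memory.

**Problem 1** (Interleaved offloading). Given a chain, a GPU memory size and an integer $n$, process $n$ independent batches, interleaved in any way, with minimum makespan.

### 3.2 Preliminary Results

Let $M_{\rm peak}$ be the memory needed by one batch without transfers. Then $\sum_i|x_i|\le M_{\rm peak}\le Lw$. For $M\ge0$, set
$$Q(M)=\max(0,M_{\rm peak}-M),\qquad LB(M)=\max\big(U,\ \nu Q(M)/\beta\big).$$

With memory $M$, a batch has at least $Q(M)$ data on the CPU when its footprint is largest. These data cross the link in both directions. The bound of [1, Proposition 3] therefore survives interleaving.

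**Proposition 1.** *Every schedule of $n$ batches with memory $M$ has makespan at least $n\,LB(M)$.*

Without interleaving, the bound can be far off. Take $\beta=1$ and $L=(\nu+1)m$. Let the first $\nu m$ forward operations last 1, let the last $m$ activations have size 1, and let all other durations and sizes be zero. Then $w=2$ and $LB(M)=\nu m$ for every $M$. A batch running alone has nothing to transfer until its computing is over, so it takes at least $\nu m+2(m-M)$. For any $M=o(L)$, the ratio to $LB$ is thus at least $2-o(1)$ in half-duplex and $3-o(1)$ in full-duplex.

### 3.3 Extra Memory Is Necessary

The next result places no limit on the number of batches in progress.

**Theorem 1.** *Assume a half-duplex link. For every integer $\kappa\ge2$, there is a chain with $L\le\kappa^{O(\kappa)}$, $w=2$ and $LB(M)=2L$ for all $M\ge1$, on which every fractional schedule of $n\ge1$ batches with memory $\kappa$ has makespan greater than $n(2L+2\kappa)$.*

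*Proof.* Set $m=16\kappa+1$. For $1\le j\le m$, let $h_j=(16\kappa)^j$ and $b_j=2^jh_j$. Start with $N=104\kappa^2b_m$ *base* layers. For each $j$, insert a *ramp* of $h_j$ consecutive layers of *level* $j$ after every $b_j$-th base layer. Then $L<2N$.

Activations have size 1, gradients and temporary data have size 0, and $\beta=1$. Backward operations last 1. Forward operations last $2^{-m}$ on base layers and 2 on ramps.

Among the first $i$ layers, let $f_j(i)$ be the number of layers of level $j$ minus $2^{-j}$ times the number of base layers. Then
$$-h_j\le f_j\le0,\qquad f_j(L)=0,\qquad u_{F_i}-1=\sum_j\big(f_j(i)-f_j(i-1)\big).$$
Hence $U=2L$. Since $M_{\rm peak}=L+1$, we have $LB(M)=2L$ for $M\ge1$.

Consider a schedule of makespan $n(2L+\eta)$, where $\eta\ge0$, and put $E=n(\eta+2\kappa)$. Rank its operations in execution order, and let $t_s$ be the end of the $s$-th, with $t_0=0$. The *peak* of a batch is the end of its $F_L$.

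*Restarts.* Each batch offloads at least $L+1-\kappa$ units before its peak and prefetches at least as many after it. This leaves a link time of at most $E$ for prefetches made before the peak of their batch.

Call an execution of $F_i$ a *restart* if $i=1$, or if less than half of $x_i$ is on the GPU at some instant between $F_{i-1}$ and $F_i$. There are at most $n+2E\le3E$ restarts.

A batch is *active at rank $s$* if its first operation of rank at least $s$ is a forward operation other than a restart. Such a batch holds at least half a unit of memory at time $t_{s-1}$. So at most $2\kappa$ batches are active at any rank.

*Balance.* Consider the ranks in $(s,s']$, and let $\pi_s$ count the peaks up to time $t_s$. Each forward operation creates one unit $x_{i+1}$. These units are offloaded during $(t_s,t_{s'}]$, except for those on the GPU at time $t_{s'}$ or at the peak of their batch, whichever comes first. The exceptions total at most $\kappa(1+\pi_{s'}-\pi_s)$. Symmetrically, each backward operation deletes one unit $x_{i+1}$, and these units are prefetched during the interval, with the same bound on exceptions. Therefore
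$$s'-s\le t_{s'}-t_s+2\kappa(1+\pi_{s'}-\pi_s).$$

The sequence $H_s=t_s-s+2\kappa\pi_s$ thus goes from 0 to $E$ and never falls more than $2\kappa$ below an earlier value. Its running maximum $D_s$ satisfies $D_s-2\kappa\le H_s\le D_s\le E+2\kappa\le2E$. Summing over the operations $o$ with rank in $(s,s']$, we get
$$\sum_o(u_o-1)\le H_{s'}-H_s\le D_{s'}-D_s+2\kappa.\tag{1}$$

*Climbs.* A *climb* is the forward execution of one ramp by one batch. Its *span* $(s,s']$ consists of all ranks from its first operation to its last. It is *clean* if its span contains no restart and $D_{s'}-D_s\le1$.

At most $3E$ climbs contain a restart of their own batch. Every other climb keeps its batch active throughout its span, so each rank lies in at most $2\kappa$ of their spans. The number of climbs that are not clean is therefore at most $3E+2\kappa(3E+2E)\le13\kappa E$.

Take a clean climb of level $j$ whose span contains $q$ forward operations on base layers. The functions $f_l$ with $l\ge j$ contribute at least $h_j-2^{1-j}q$ to the left side of (1). Every batch that runs a forward operation in the span is active at its first rank. So the functions $f_l$ with $l<j$ contribute at least $-2\kappa\sum_{l<j}h_l\ge-h_j/4$. The right side of (1) is at most $1+2\kappa\le h_j/4$. It follows that $q\ge b_j/4$.

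There are $nN/b_j$ climbs of level $j$. If $13\kappa E\le nN/(2b_m)$, at least half of the climbs of each level are clean, and their values $q$ sum to at least $mnN/8>2\kappa nN$. But each of the $nN$ forward operations on base layers is counted at most $2\kappa$ times, a contradiction. Hence $\eta+2\kappa>N/(26\kappa b_m)=4\kappa$. $\square$

Reaching $LB$ can thus require $\Omega(\log L/\log\log L)$ extra buffers. Taking the largest $\kappa$ with $L\le1/\varepsilon$ shows that a factor $1+\varepsilon$ can require $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

## 4 Continuous Relaxation

We now set memory aside. As a batch advances, record the load it has placed on each resource, minus the load that uniform consumption would have placed. This vector describes a closed polygon. Several batches load the resources evenly when the sum of their vectors stays still.

Fix a dimension $r$, and let $\|\cdot\|$ be the maximum norm on $\mathbb R^r$. Constants in this section depend only on $r$. A *track* is a continuous, piecewise linear, 1-periodic map $g:\mathbb R\to\mathbb R^r$. We write $\operatorname{len}$ for total variation over one period. A *runner* is a continuous, piecewise linear, nondecreasing function $p$ with $p(s+1)=p(s)+1$.

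**Problem 2** (Balanced runners). Given $g$ and $k$, find runners $p_1,\dots,p_k$ whose *centroid* $\frac1k\sum_ig(p_i(s))$ has small length.

We normalize $g(0)=0$ and $\operatorname{len}(g)=1$. Let $0<\varepsilon\le1/2$ and $\lambda=\log_2(1/\varepsilon)$.

### 4.1 Structure of a Track

We will steer the centroid by making runners wait longer at one end of some arcs and less at the other end. Using many arcs gives a strong control with a short range. The next lemma splits the track into $O(\lambda)$ components, each with a control whose strength and range match it.

**Lemma 1.** *There are $d=O(\lambda)$ vectors $z_j\in\mathbb R^r$, scalar tracks $e_j$, numbers $\rho_j\in(0,1]$ and 1-periodic step functions $\sigma_j$ with values in $\{-1,0,1\}$, such that $g=\sum_je_jz_j$ and*
$$\Big\|z_j-\int_0^1\sigma_j\,dg\Big\|\le\varepsilon,\qquad\operatorname{len}(e_j)\le4,\qquad|e_j|\le30r^2\rho_j,\qquad\rho_j\operatorname{len}(\sigma_j)\le2.$$

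*Proof.* Let $Z_N$ be the set of vectors within $\varepsilon$ of some $\int_0^1\sigma\,dg$, where $\sigma$ is a signed sum of indicators of at most $N$ nonoverlapping arcs of $\mathbb R/\mathbb Z$. These sets increase with $N$, and their vectors have norm at most 2. Let $N^*$ be the first power of two at least equal to the number of pieces of $g$ on $[0,1]$.

We maintain a basis through stages $N=1,2,4,\dots,N^*$, starting from $\varepsilon$ times the standard basis. At stage $N$, while some vector of $Z_N$ has a coordinate of absolute value above 2, exchange it for the corresponding basis vector, as in [14]. Each exchange at least doubles the absolute determinant, which stays between $\varepsilon^r$ and $r!\,2^r$. So there are $O(\lambda)$ exchanges in total.

Let $|y|_N$ be the largest absolute coordinate of $y$ in the basis at the end of stage $N$. The stopping rule has two consequences.

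- For $N\le N'$, we have $|y|_{N'}\le2r|y|_N$.
- In the basis of stage $N$, the absolute increments of any coordinate of $g$ over at most $N$ nonoverlapping arcs sum to at most 2.

Starting from 0, cut $[0,1]$ whenever $g$ reaches distance $3r/N$, in $|\cdot|_N$, from its value at the previous cut. By the second property, fewer than $N$ arcs are completed, so there are at most $N$ arcs in all. Let $g_N$ interpolate $g$ linearly on these arcs. Then $|g-g_N|_N\le6r/N$. For $N=N^*$, cut at the vertices instead, so that $g_{N^*}=g$. Note that $g_1=0$, and set $g_{1/2}=0$.

Group the stages into maximal runs $N,\dots,N'$ that end with the same basis. Each run contributes $r$ indices $j$. Its basis vectors are the $z_j$, the function $\sigma_j$ witnesses $z_j\in Z_N$, and $\rho_j=1/N$. The $e_j$ are the coordinates of $g_{N'}-g_{N/2}$.

These differences telescope to $g$. The second property gives $\operatorname{len}(e_j)\le4$. The first gives $|e_j|\le6r/N'+2r\cdot12r/N\le30r^2/N$. Finally, $\operatorname{len}(\sigma_j)\le2N$. $\square$

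### 4.2 Steering by Waiting

Define a travel time $\tau$ along the track by
$$d\tau=dp+\|dg\|+\sum_j|de_j|.$$
Let $\xi$ be a parameter in the box $\Xi=\prod_j[-\rho_j,\rho_j]$. Consider a point that moves with this travel time. Wherever the functions $\sigma_j$ jump, by amounts $J_j$, it also waits for a time
$$\sum_j(\rho_j|J_j|-\xi_jJ_j)\ge0.$$
The jumps of each $\sigma_j$ sum to zero over a lap. So the lap time $P$ does not depend on $\xi$, and $1\le P\le2+6d$.

Let $A(p)$ be the time at which the point passes a position $p$ between jumps when $\xi=0$. For general $\xi$, fix the phase so that it passes $p$ at time $A(p)-\sum_j\xi_j\sigma_j(p)$. Its position $X(u,\xi)$ at time $u$ is continuous and piecewise linear in $(u,\xi)$. On each linear piece, either $X$ is constant or
$$d\tau(X)=du+\sum_j\sigma_j(X)\,d\xi_j.\tag{2}$$

Write $e=(e_1,\dots,e_d)$. By (2), both $\|dg(X)\|$ and $\|de(X)\|_1$ are at most $|du|+\|d\xi\|_1$. Moreover, $X$ does not decrease along a path on which $\|d\xi\|_1\le du$.

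Let $\bar g(\xi)$ and $\bar e(\xi)$ be the time averages of $g(X)$ and $e(X)$ over a lap. Only the waiting times depend on $\xi$, so summation by parts gives
$$\bar g(\xi)=\bar g(0)+\frac1P\sum_j\xi_j\int_0^1\sigma_j\,dg.$$

Draw independent uniform delays $\theta_1,\dots,\theta_k\in[0,P)$. For $\xi\in\mathbb R^d$, let $\hat\xi$ be the nearest point of $\Xi$, and put $X_i=X(t+\theta_i,\hat\xi)$. On the cylinder of points $\zeta=(t,\xi)\in(\mathbb R/P\mathbb Z)\times\mathbb R^d$, define
$$Y(\zeta)=\frac Pk\sum_{i=1}^k\big(e(X_i)-\bar e(\hat\xi)\big),\qquad\Phi(\zeta)=\xi+Y(\zeta).$$
Since $g=\sum_je_jz_j$, for $\xi\in\Xi$ we have
$$\frac1k\sum_ig(X_i)=\bar g(0)+\frac1P\sum_j\Phi_jz_j+\frac1P\sum_j\xi_j\Big(\int_0^1\sigma_j\,dg-z_j\Big).\tag{3}$$

The centroid is thus almost still along a level curve of $\Phi$ inside the box. We need such a curve on which the points rarely move backward. Write $\partial_0$ for the derivative in $t$ and $\partial_j$ for the derivative in $\xi_j$, and set
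$$\Delta(\zeta)=\max\Big(\max_{1\le j\le d}|Y_j|/\rho_j,\ \max_{0\le j\le d}\|\partial_jY\|_1\Big).$$

**Lemma 2.** *For every constant $c_0>0$ there is a constant $C$ such that, if $k\ge C\lambda^3$, then for almost every $\zeta$ and every integer $s\ge1$,*
$$\Pr\big(\Delta(\zeta)\ge s/2\big)\le\exp(-c_0s^2\lambda).$$

*Proof.* We use the bounded differences inequality [16]: if changing one of $k$ independent variables changes $f$ by at most $b$, then $\Pr(f\ge\mathbb Ef+y)\le\exp(-2y^2/(kb^2))$ for $y\ge0$.

Let $V_1,\dots,V_k\in\mathbb R^d$ be independent with $\|V_i\|_1\le1$, and let $S=\frac Pk\sum_i(V_i-\mathbb EV_i)$. Then $\mathbb E\|S\|_1\le(d\,\mathbb E\|S\|_2^2)^{1/2}\le P\sqrt{d/k}$, which is at most $1/8$ for large $C$. Hence
$$\Pr\big(\|S\|_1\ge1/8+y\big)\le\exp\big(-ky^2/(2P^2)\big).\tag{4}$$

Each $\partial_jY$ has this form, with $V_i=\partial_j[e(X_i)]$. Indeed, $e(X_i)$ is 1-Lipschitz in $\zeta$ and has expectation $\bar e(\hat\xi)$.

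Each $Y_j/\rho_j$ has mean zero, and one delay changes it by at most $60r^2P/k$. A union bound now gives a probability of at most $(3d+1)\exp(-\Omega(ks^2/P^2))$. The claim follows because $d,P=O(\lambda)$. $\square$

### 4.3 Following a Level Curve

**Theorem 2.** *For every $r$ there is a constant $C_r$ with the following property. For every track $g$ in $\mathbb R^r$, every $0<\varepsilon\le1/2$ and every integer $k\ge C_r\log^3(1/\varepsilon)$, there are $k$ runners whose centroid has length at most $\varepsilon\operatorname{len}(g)$.*

*Proof.* Choose $c$ uniformly in $\frac12\Xi$, independently of the delays, and let $\Gamma=\Phi^{-1}(c)$.

*The level set.* The map $\Phi$ is affine on each cell of a finite polyhedral subdivision of the cylinder, and $Y$ is bounded. Almost surely, $c$ avoids the image of every face on which $\Phi$ has rank below $d$. Then $\Gamma$ is a finite union of disjoint closed polygons.

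Orient these polygons by the vector $v=(v_0,\dots,v_d)$, where $v_j$ is $(-1)^j$ times the determinant of the Jacobian matrix of $\Phi$ with column $j$ removed. The orientation agrees across a facet, because the normal component of $v$ depends only on the restriction of $\Phi$ to that facet.

The map $\Phi(0,\cdot)$ is a bounded perturbation of the identity, so it has degree one. This means that the signs of $v_0$ at the points of $\Gamma$ with $t=0$ sum to 1. Hence the winding numbers of the polygons around the cylinder sum to 1.

*Good points.* Call an interior point of a cell *good* if $\Delta<1/2$, and *bad* otherwise. At a good point of $\Gamma$, the parameter $\xi=c-Y$ is interior to $\Xi$. The matrix $\partial_\xi Y$ has $\ell_1$ operator norm below $1/2$, so $v_0=\det(I+\partial_\xi Y)>0$ and $t$ increases. From $d\xi=-dY$ we get $\|d\xi\|_1\le\frac12dt+\frac12\|d\xi\|_1$, that is, $\|d\xi\|_1\le dt$. Consequently no $X_i$ decreases, and by (3) the centroid moves by at most $\varepsilon\,dt/P$.

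*Bad points.* Let $\delta$ be the $\ell_1$ length of the bad part of $\Gamma$. On each cell, the map $\zeta\mapsto(\zeta_j,\Phi(\zeta))$ has Jacobian determinant $v_j$. Changing variables and summing over $j$ gives
$$\mathbb E_c\,\delta=\frac1{\operatorname{vol}(\frac12\Xi)}\int_{\{\Delta\ge1/2,\ \Phi\in\frac12\Xi\}}\|v\|_1\,d\zeta.$$

Suppose that $s/2\le\Delta<(s+1)/2$ and $\Phi\in\frac12\Xi$. Then $\xi\in\frac{s+2}2\Xi$. Also, every column of the Jacobian matrix has $\ell_1$ norm at most $s+2$, so $\|v\|_1\le(d+1)(s+2)^d$. Averaging over the delays with Lemma 2, we obtain
$$\mathbb E\,\delta\le P(d+1)\sum_{s\ge1}(s+2)^{2d}\exp(-c_0s^2\lambda)\le\varepsilon$$
for a large enough constant $c_0$. Fix the delays and a generic $c$ with $\delta\le\varepsilon$.

*The runners.* The total decrease of $t$ along $\Gamma$ is at most $\delta<P$, so no polygon has negative winding number. One polygon therefore winds exactly once, and along it each $X_i$ makes one lap.

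On the good part of this polygon, $t$ increases by at most $P+\delta\le2P$, so the centroid travels at most $2\varepsilon$. On the bad part it travels at most $\delta$.

Repeat the polygon periodically and replace each $X_i$ by its running maximum $p_i$, which is a runner. By (2), $\tau(X_i)$ decreases by at most $\delta$ per lap. It therefore varies by at most $2\delta$ per lap on the set where $X_i<p_i$, and $p_i$ is locally constant there. The replacement thus adds at most $2\delta$ to the length of the centroid, for a total of at most $5\varepsilon$. Applying the argument to $\varepsilon/5$ completes the proof. $\square$

This theorem has a direct consequence outside offloading.

**Corollary 1.** *Consider a preemptive job shop with $r$ machines and an unlimited supply of identical jobs, with any number of operations. Let $W^*$ be the largest load of one job on a machine. For $0<\varepsilon\le1/2$, some periodic schedule has $O_r(\log^3(1/\varepsilon))$ jobs in progress and takes average time at most $(1+\varepsilon)W^*$ per job.*

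*Proof.* Lay the operations of a job along $[0,1]$, and let $\ell(p)$ be the vector of machine loads up to $p$. The track $g(p)=\ell(p)-p\ell(1)$ has length at most $(r+1)W^*$. Apply Theorem 2 with accuracy $\varepsilon/(r+1)$, and let $G=\sum_ig(p_i)$.

Cut a period into intervals $[s,s']$ in which no runner changes operation. In such an interval each job uses a single machine, so the work can be done in a time equal to the largest machine load. This is at most $W^*\sum_i(p_i(s')-p_i(s))+\|G(s')-G(s)\|$. The sum over a period is at most $(1+\varepsilon)kW^*$, and $k$ jobs are completed. $\square$

### 4.4 Fixed Point Algorithm

With more runners, a simple iteration approximates the level curve. We count arithmetic operations and uniform random draws at unit cost.

**Proposition 2.** *Let $g$ have $m$ pieces, and let $k=\lceil C\log^4(m/\varepsilon)\rceil$ for a large enough constant $C$. A randomized algorithm, polynomial in $m/\varepsilon$, finds with probability at least $1/2$ a family of $k$ runners whose centroid stays in a set of diameter at most $\varepsilon\operatorname{len}(g)$.*

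*Proof.* Lemma 1 is constructive. Maximizing a coordinate over $Z_N$ amounts to choosing at most $N$ nonoverlapping arcs between vertices with the largest sum of absolute increments, which dynamic programming does in polynomial time. Note that $\rho_j\ge1/(2m)$.

Let $h=P/\lceil P/\varepsilon\rceil$. For the analysis, cover $[0,P]\times\Xi$ by a grid whose mesh is a small inverse polynomial in $m/\varepsilon$. It has $\exp(O(\log^2(m/\varepsilon)))$ points. Apply (4), with $y=1/8$, to the difference quotient of $Y$ for each pair of grid points, and apply the bound on $Y_j/\rho_j$ at each grid point. With probability at least $1/2$, the restriction of $Y$ to the grid is $\frac14$-Lipschitz and takes values in $\frac12\Xi$. Since $Y$ is always $2P$-Lipschitz, on all of $[0,P]\times\Xi$ we then have
$$Y(\zeta)\in\Xi,\qquad\|Y(\zeta)-Y(\zeta')\|_1\le\tfrac14\|\zeta-\zeta'\|_1+h/10.$$

For each $t=0,h,\dots,P-h$, iterate $\xi\leftarrow-Y(t,\xi)$ from $\xi=0$. After $O(\log(d/h))$ iterations, $\|\Phi(t,\xi)\|_1\le h/5$. For $t=P$, reuse the result for $t=0$. The results $\xi,\xi'$ at consecutive times satisfy
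$$\|\xi-\xi'\|_1\le2h/5+\tfrac14(h+\|\xi-\xi'\|_1)+h/10,$$
so $\|\xi-\xi'\|_1\le h$. Linear interpolation therefore makes every $X_i$ nondecreasing.

By (3), the centroid is within $O(d\varepsilon)$ of $\bar g(0)$ at the sampled times. Between them it moves by at most $2h$. Running the algorithm with a small constant times $\varepsilon^2$ in place of $\varepsilon$ gives the claim. $\square$

## 5 Integral Schedules

We return to Problem 1, with either kind of link. Choose units so that $w=\beta=1$. Fix $M\ge0$, and write $Q=Q(M)$ and $T=LB(M)$, so that $T\le2L$. If $Q\le15$, the batches can run one after another with memory $M+15$ and no transfers. We therefore assume $Q>15$, and hence $T>15$.

### 5.1 Structure of the Schedule

Let $a\le L-1$ be the largest index with $\sum_{i\le a}|x_i|\le Q$. Each batch offloads $x_1,\dots,x_a$. This is the greedy choice of [1], rounded down. By maximality, $\sum_{i>a}|x_i|\le M+1$. We split a batch into three parts:

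- $a$ *forward steps*, each made of $F_i$ and the offload of $x_i$, for $i=1,\dots,a$;
- the *core* $F_{a+1},\dots,F_L,B_L,\dots,B_{a+1}$, of total duration $U_c$;
- $a$ *backward steps*, each made of the prefetch of $x_i$ and $B_i$, for $i=a,\dots,1$.

Cores will run one at a time, using the memory $M$. The steps will be paced by $k$ runners.

Each step has a load in $[0,1]^3$, giving its computing, offloading and prefetching times. These loads sum to $W=(U-U_c,Q',Q')$, where $Q'\le Q$. Give the $2a$ steps consecutive intervals of length $1/(2a)$, repeated periodically. Let $\ell(p)$ be the cumulative load, interpolated linearly. Then $g(p)=\ell(p)-pW$ is a track of length at most $\|W\|_1+\|W\|\le4T$.

Take $k$ runners on this track. Reparametrize them by a *nominal time* $t$ so that $\sum_ip_i(t)-t/T$ is constant. A lap then takes time $kT$, and we call $[qkT,(q+1)kT)$ *period $q$*. Put $G(t)=\sum_ig(p_i(t))$.

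The *nominal date* of an occurrence of a step is the first time its runner reaches the start of its interval. In each period, $k$ forward half-laps and $k$ backward half-laps begin. The steps of each are dated in that period or the next.

Number the batches $0,\dots,n-1$. Batch $b$, with $q=\lfloor b/k\rfloor$, receives its own forward half-lap beginning in period $q$ and its own backward half-lap beginning in period $q+3$. Unassigned half-laps are dropped. An operation of its core has nominal date $(b+2k+\alpha)T$, where $\alpha\in[0,1]$ is the fraction of $U_c$ that precedes it ($\alpha=0$ if $U_c=0$).

### 5.2 From Dates to a Valid Schedule

A *clock* is a continuous function $\phi$ with $\phi(0)=0$ and $\phi(t')-\phi(t)\ge t'-t$ for $0\le t\le t'$. It turns a nominal date $t$ into the *date* $\phi(t)$. Set $K=3k$.

**Lemma 3.** *Suppose that each period lasts at most $kT'$ under $\phi$. Suppose also that the work dated in any interval of length $y$ is at most $y+K$ for the GPU, and at most $y/\nu+K$ for each direction of the link. Then there is an integral schedule with makespan at most $(n+6k)T'$, at most $6k$ batches in progress, and memory at most $M+44k$.*

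*Proof.* Release each prefetch at its date, each operation $2K$ after its date, and each offload $3K$ after its date. Every resource serves its tasks in order of release. Ties are broken by batch number, then by the order within the batch.

If a resource receives at most $y+K'$ work in every interval of length $y$, it completes each task within $K'$ of its release. To see this, apply the bound from the start of the current busy period to that release. Here $K'=K$ for the GPU and $K'\le2K$ for the link. So prefetches, operations and offloads end within $2K$, $3K$ and $5K$ of their dates, respectively.

It follows that the two tasks of each step run in the right order. The operations of a batch also run in order, and each core ends before the next begins. The backward steps of a batch are dated at least $kT>5K$ after its forward steps, so each offload ends before the matching prefetch starts.

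A batch with $\lfloor b/k\rfloor=q$ has all its dates in periods $q,\dots,q+4$, and it finishes within period $q+5$. This gives the bounds on the makespan and on the number of batches in progress.

At any instant, the data on the GPU fall into four groups:

- the working set of the running operation, of size at most 1;
- for each batch in progress, what remains of the working set of its last completed operation, at most $6k$ in total;
- the activations $x_i$ with $i>a$ of the one batch inside its core, at most $M+1$;
- activations $x_i$ with $i\le a$, either between the end of $F_i$ and the end of their offload, or between the start of their prefetch and the end of $B_i$.

The steps of the last group are dated within the last $5K$ time units, so this group has size at most $2(5K+K)=36k$. The total is at most $M+42k+2\le M+44k$. $\square$

We can now state the main result, in the original units.

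**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every chain of grain $w$, every $M\ge0$, every $n\ge1$, and either kind of link.*

1. *If $0<\varepsilon\le1/2$ and $k\ge C\log^3(1/\varepsilon)$ is an integer, there is an integral schedule of $n$ batches with memory $M+44kw$, at most $6k$ batches in progress, and makespan at most $(1+\varepsilon)(n+6k)\,LB(M)$.*
2. *If $k\ge C\log^3L$, the same holds with makespan at most $(n+6k)\,LB(M)$.*
3. *For some $k=O(\log^4L)$, the periodic release dates of a schedule as in item 2 can be computed, with probability at least $1/2$, in a number of arithmetic operations polynomial in $L$.*

*Proof.* Consider a nominal interval $[t,t']$. The steps that runner $i$ dates in it have a load of at most $\ell(p_i(t'))-\ell(p_i(t))$, plus 1 in each coordinate. Summed over the runners, this is $(t'-t)W/T+G(t')-G(t)$, plus $k$ in each coordinate. The cores add at most $(t'-t)U_c/T+1$ of computing.

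Write $\gamma=\|G(t')-G(t)\|$. Since $U\le T$ and $Q'\le T/\nu$, the work dated in $[t,t']$ is at most
$$(t'-t)+\gamma+k+1\ \text{ for the GPU},\qquad(t'-t)/\nu+\gamma+k\ \text{ for each direction}.\tag{5}$$

For item 1, apply Theorem 2 with $r=3$ and accuracy $\varepsilon/8$. Then $G$ has length at most $\varepsilon kT/2$ per period. Let $\phi(t)$ be $t$ plus twice the variation of $G$ on $[0,t]$. By (5), Lemma 3 applies with $T'=(1+\varepsilon)T$.

For item 2, use accuracy $1/(8L)$. Then $\gamma\le k\cdot4T/(8L)\le k$ for all $t$ and $t'$, because $G$ is periodic. By (5), Lemma 3 applies with $\phi(t)=t$ and $T'=T$.

This last argument uses only the diameter of the centroid. Since the track has at most $2L$ pieces, Proposition 2 gives item 3. $\square$

The extra memory can also be taken out of the budget. Let $T_\infty(M)$ be the limit, as $n\to\infty$, of the optimal makespan with memory $M$ divided by $n$. It exists by subadditivity. Proposition 1 and Theorem 3 give the following.

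**Corollary 2.** *Let $k=\lceil C\log^3L\rceil$ and $M\ge44kw$. For both integral and fractional schedules,*
$$LB(M)\le T_\infty(M)\le LB(M-44kw)\le LB(M)+88kw/\beta.$$

## 6 Conclusions

We have shown that the lower bound of [1] is the steady-state cost of offloading on any chain, up to polylogarithmically many buffers of GPU memory. With this allowance, two totals, the computing time and the peak memory, give an achievable time per batch, however the layers are arranged. Offloading the earliest activations remains sufficient, and no activation has to be split.

The worst-case number of extra buffers needed in half-duplex lies between $\Omega(\log L/\log\log L)$ and $O(\log^3L)$. We have not determined the exponent. The constants are large, and the guarantees are informative only when the grain is small and many batches share the same weights. The CPU must also store the offloaded activations of all batches in progress. We have run no experiments, and it remains to be seen how much of the gain a handful of batches obtains on current networks.

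## References

[1] O. Beaumont, L. Eyraud-Dubois, and A. Shilova, "Optimal GPU-CPU offloading strategies for deep neural network training," hal-02316266v2, 2019.

[2] M. Rhu, N. Gimelshein, J. Clemons, A. Zulfiqar, and S. W. Keckler, "vDNN: Virtualized deep neural networks for scalable, memory-efficient neural network design," in *MICRO*, 2016.

[3] O. Beaumont, L. Eyraud-Dubois, and A. Shilova, "Efficient combination of rematerialization and offloading for training DNNs," in *NeurIPS*, 2021.

[4] X. Zhou, Z. Gu, and H. Feng, "StayPut: Activation offloading on CPU–GPU superchips under write-out, CPU and read-back limits," arXiv:2612.11707, 2026.

[5] G. Lim, J. Ahn, W. Xiao, Y. Kwon, and M. Jeon, "Zico: Efficient GPU memory sharing for concurrent DNN training," in *USENIX ATC*, 2021.

[6] X. Wan, P. Qi, G. Huang, M. Lin, and J. Li, "PipeOffload: Improving scalability of pipeline parallelism with memory optimization," in *ICML*, 2025.

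[7] S. V. Sevast'janov, "On some geometric methods in scheduling theory: a survey," *Discrete Applied Mathematics*, vol. 55, 1994.

[8] T. Boudoukh, M. Penn, and G. Weiss, "Scheduling jobshops with some identical or similar jobs," *Journal of Scheduling*, vol. 4, 2001.

[9] F. Baskett, K. M. Chandy, R. R. Muntz, and F. G. Palacios, "Open, closed, and mixed networks of queues with different classes of customers," *Journal of the ACM*, vol. 22, 1975.

[10] E. J. Anderson, T. S. Jayram, and T. Kimbrel, "Tighter bounds on preemptive job shop scheduling with two machines," *Computing*, vol. 67, 2001.

[11] J. V. Whittaker, "A mountain-climbing problem," *Canadian Journal of Mathematics*, vol. 18, 1966.

[12] B. C. Eaves and H. Scarf, "The solution of systems of piecewise linear equations," *Mathematics of Operations Research*, vol. 1, 1976.

[13] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

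[14] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, vol. 74, 2008.

[15] U. Feige and C. Scheideler, "Improved bounds for acyclic job shop scheduling," *Combinatorica*, vol. 22, 2002.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.
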